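# Identification and Convergence Rates for Causal Inference with Stochastic ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang and Liang (2026) estimate causal effects under a missing confounder with a stochastic neural network, CI-StoNet. Their main theorem gives consistency without a rate, under a contraction hypothesis that presupposes identification. We show that without a proxy the mean potential outcome can take any real value. With one proxy, a full-rank encoder and uniform overlap, we prove that the law of each potential outcome is identified for every ReLU network. The latent dimension, the noise level and the proxy mechanism are unknown, the propensity score need only be measurable, and no injectivity or genericity is assumed. A penalized likelihood estimator converges at rate $n^{-1/2}$, up to logarithms, when the slopes of the outcome network pass an explicit linear-algebraic test, and at rate $n^{-1/4}$ in all remaining cases. Local minimax lower bounds show that neither exponent can be improved in general.

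## 1 Introduction

Adjustment recovers the effect of a treatment $A$ on an outcome $Y$ when the potential outcomes satisfy

$$A\perp\!\!\!\perp Y(a)\mid Z \tag{1}$$

and the confounder $Z$ is recorded (Rosenbaum and Rubin, 1983). When $Z$ is missing, one may fit a deep latent variable model and adjust for the imputed confounder, as in Louizos et al. (2017). Such a fit can reproduce the data and still give the wrong effect (Rissanen and Marttinen, 2021).

Fang and Liang (2026) proposed CI-StoNet to address this problem. Their Theorem 1 states that the estimated mean potential outcome converges in probability. It gives no rate. It also assumes that the population imputation–optimization map is a contraction (their Assumption A8), which already excludes distinct parameters with the same observed law. For the proxy model, their Theorem A3 bounds the error by errors in latent nuisance functions, without showing that these vanish.

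Other identification results use information that CI-StoNet does not have. Kuroki and Pearl (2014) and Vollmer et al. (2026) treat a single proxy whose mechanism is known. Miao et al. (2018) use two proxies, Schennach (2013) an additional instrument, and Jung (2026) a representation that balances a held-out block of proxies. Xu and Gretton (2025) need a deterministic outcome that is sufficiently informative about the confounder. Wu and Fukumizu (2021) and Kivva et al. (2022) need an injective or weakly injective decoder, which a scalar outcome network of several latent variables cannot be. Cai et al. (2025) obtain identification from overlap when the density ratio of competing outcome laws leaves a prescribed interval. This can fail for networks that differ slightly on a bounded set.

This paper removes the contraction hypothesis in the proxy model and supplies rates.

(i) **Identification for every network.** The observed law determines the law of $Y(a)$ given the proxy, with no exceptional set of outcome weights (Theorem 1).

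(ii) **Convergence rates.** One estimator, which knows neither the architecture nor the latent dimension, attains $n^{-1/2}$ or $n^{-1/4}$ up to logarithms. This holds for the average effect and, uniformly in the proxy, for the conditional effect (Theorem 2).

(iii) **Sharpness.** Both exponents have matching lower bounds (Theorem 3). The proxy, the rank condition, uniform overlap and finiteness of the network are each needed (Propositions 1 and 2).

Several tools come from earlier work. Analytic continuation from one linear region appears in Kivva et al. (2022), and the use of overlap in the tails appears in Cai et al. (2025). Encoding a union of hyperplanes by a product of affine forms follows Vidal et al. (2005). Correcting a polynomial equation for Gaussian noise is the idea of adjusted least squares (Usevich and Markovsky, 2016). The passage from densities to parameters through an inverse inequality, and the exponent $1/4$, are familiar from mixtures (Chen, 1995). The likelihood bound follows Wong and Shen (1995) and Ghosal and van der Vaart (2001). The new ingredients are Propositions A1 and A2, on uniqueness and stability of a polyhedral graph with an unknown weight and an unknown Gaussian blur.

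## 2 CI-StoNet for Missing Confounders

Without a proxy, the model of Fang and Liang is

$$Z=\mu_1(A)+e_z,\qquad Y(a)=\mu_2(Z,a)+e_y,\qquad Y=Y(A), \tag{2}$$

where $\mu_1,\mu_2$ are networks and the errors are Gaussian and independent of each other and of $A$.

**Proposition 1.** *Take any ReLU model (2) with finitely many treatment levels, and a level with $0<P(A=a)<1$. For every real number there is a ReLU model (2), with one more latent coordinate and positive propensities, that has the same law of $(A,Y)$ and has $E[Y(a)]$ equal to that number.*

The construction, in Appendix A1, is in the spirit of D'Amour (2019). It shows that no estimator is consistent throughout the class (2), so the contraction hypothesis cannot simply be deleted there. Requiring uniform overlap leaves nothing to adjust for. The log odds of two treatment levels are affine in $z$, so they are bounded only when $A$ and $Z$ are independent. We therefore turn to the proxy model.

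## 3 CI-StoNet for Proxy Variables

### 3.1 The Model and the Estimator

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb R^p$ is a proxy for $Z\in\mathbb R^d$. After rescaling $Z$, model (11) of Fang and Liang reads

$$Z=\mu(X)+e_z,\qquad A\mid X,Z\sim\pi_\cdot(Z),\qquad Y(a)=m_a(Z)+e_y,\qquad Y=Y(A). \tag{3}$$

Here $e_z\sim N(0,I_d)$ is independent of $X$, and $e_y\sim N(0,\sigma^2)$, with $\sigma>0$, is independent of $(X,Z,A)$. The propensity $\pi_a(z)$ is a measurable density in $a$ with respect to a fixed $\sigma$-finite measure. All of $\theta=(d,\mu,\pi,m,\sigma)$ is unknown. Write $f_\theta(a,y\mid x)$ for the observed conditional density, and set

$$\psi_\theta(a,x)=E[Y(a)\mid X=x],\qquad \psi_\theta(a)=E[Y(a)].$$

ReLU networks are exactly the continuous piecewise affine maps with finitely many pieces (Arora et al., 2018). A *piece* is an affine map with which the network agrees on a nonempty open set. Two distinct pieces are *adjacent* if the network equals them on the two halves of some ball.

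**Assumption 1.**

1. $X$ has a Lebesgue density, and $\mu$ and each $m_a$ are ReLU networks.
2. **Rank.** The Jacobian of $\mu$ at $X$ has rank $d$ almost surely.
3. **Overlap.** $0<\inf_z\pi_a(z)\le\sup_z\pi_a(z)<\infty$ for each $a$.

Part 2 says that the proxy moves every latent direction. Part 3 is the latent overlap condition in Assumption A11 of Fang and Liang. For estimation we add quantitative bounds.

**Assumption 2.** There are finitely many treatment levels, and $X$ takes values in $[0,1]^p$ with a density bounded below. For a known constant $B$, the parameter space $\Theta$ consists of all ReLU models (3) with $d\le p$ such that:

- $|\mu(0)|\le B$, and every piece of $\mu$ on $[0,1]^p$ has its $d$ singular values in $[1/B,B]$;
- each $m_a$ is $B$-Lipschitz and $|m_a(0)|\le B$;
- $\pi_a\ge1/B$ and $\sigma\in[1/B,B]$.

Widths and depths are unrestricted. The *size* $s(\theta)$ is the number of pieces of $\mu$ on $[0,1]^p$ plus the numbers of pieces of the $m_a$. Let $\hat\theta$ maximize over $\Theta$, to within $1$,

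$$\sum_{i=1}^n\log f_\theta(A_i,Y_i\mid X_i)-\lambda_n\,s(\theta)^{2p+1},\qquad \lambda_n=(\log n)^{p+3}. \tag{4}$$

The propensity is not penalized. It may be taken to be a network, since such propensities are dense in $L^1_{\rm loc}$. The effect is estimated by the Monte Carlo average of Fang and Liang,

$$\hat\psi(a)=\frac1{n\mathcal M}\sum_{i=1}^n\sum_{l=1}^{\mathcal M}\hat m_a(z_i^{(l)}),\qquad z_i^{(l)}\sim N(\hat\mu(X_i),I)\ \text{independently}. \tag{5}$$

### 3.2 Theoretical Guarantees

#### 3.2.1 Model-based Identifiability

**Theorem 1 (Identification).** *Suppose two models (3) satisfy Assumption 1 and give the same law of $(X,A,Y)$. Then they give the same law of $(X,Y(a))$ for almost every $a$, and for every $a$ if the treatment is discrete. The two models may differ in latent dimension, architecture and noise level.*

**Proposition 2.** *Theorem 1 fails, already for a binary treatment, under any one of these changes:*

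*(a) the rank condition is dropped;*

*(b) overlap is weakened to $\pi_a(z)>0$;*

*(c) the $m_a$ may be Lipschitz with infinitely many pieces.*

*Moreover, for $p=2$ and suitable constants $B,C$, no estimator of $\psi_\theta(1)$ is uniformly consistent on $\{\theta\in\Theta:s(\theta)\le C\sqrt{\log n}\}$.*

#### 3.2.2 Theoretical Analysis

Call $\theta$, or the family $(m_a)$, **rigid** if every symmetric matrix $T$ has the following property. If $\beta^\top T\beta$ takes one common value on the slopes $\beta$ of all pieces of all the $m_a$, then

$$(\beta-\beta')^\top T(\beta-\beta')=0$$

whenever $\beta,\beta'$ are the slopes of adjacent pieces of some $m_a$.

**Remark 1.** Affine outcome functions are rigid. For $d=1$, rigidity fails only if all slopes have the same absolute value and some $m_a$ is not affine. For $d\ge2$, it holds for almost all weights if some $m_a$ has one hidden layer with at least $d+1$ units. Indeed, where the kinks of units $r\ne r'$ cross, there are slopes $\beta,\ \beta+u_r,\ \beta+u_{r'},\ \beta+u_r+u_{r'}$. These force $u_r^\top Tu_{r'}=0$, and hence $T=0$.

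Fix $\theta_0\in\Theta$. By Theorem 1 we may take it to have the smallest size, $s_0$, among the elements of $\Theta$ with its observed law. Let $\|f_\theta-f_{\theta'}\|_1$ be the $L^1$ distance between the laws of $(X,A,Y)$, and let $\|\cdot\|_\infty$ be the supremum over $a$ and $x\in[0,1]^p$. Put

$$\alpha=\begin{cases}1&\text{if }\theta_0\text{ is rigid},\\ 1/2&\text{otherwise},\end{cases}\qquad \mathcal N_n=\{\theta\in\Theta:\ s(\theta)\le s_0,\ \|f_\theta-f_{\theta_0}\|_1\le n^{-1/2}\}.$$

**Theorem 2 (Estimation error).** *Under Assumption 2, for every such $\theta_0$ there is a constant $C$ for which the following hold.*

*(i) Every $\theta\in\Theta$ with $s(\theta)\le s_0$ satisfies*

$$\|\psi_\theta-\psi_{\theta_0}\|_\infty\le C\|f_\theta-f_{\theta_0}\|_1^{\alpha}.$$

*(ii) For all large $n$ and every true parameter $\theta\in\mathcal N_n$, including $\theta_0$, with probability at least $1-1/n$,*

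$$\|\psi_{\hat\theta}-\psi_\theta\|_\infty\le C\left(\frac{(\log n)^{p+3}}{n}\right)^{\alpha/2}.$$

*The error $\hat\psi(a)-\psi_\theta(a)$ has at most this order in probability, for any $\mathcal M\ge1$.*

*(iii) For each fixed $s$, the estimator $\hat\psi(a)$ is uniformly consistent on $\{\theta\in\Theta:s(\theta)\le s\}$.*

**Theorem 3 (Lower bounds).** *Suppose $\theta_0$ satisfies the bounds in Assumption 2 with a constant smaller than $B$. Say that a functional $\Psi$ has lower bound $r_n$ if, for some $c>0$ and all large $n$,*

$$\inf_{\tilde\Psi}\ \sup_{\theta\in\mathcal N_n}P_\theta\big(|\tilde\Psi-\Psi(\theta)|\ge c\,r_n\big)\ge\tfrac14,$$

*where the infimum is over all estimators.*

*(i) Each $\psi_\theta(a)$ and each $\psi_\theta(a,x)$ has lower bound $n^{-1/2}$.*

*(ii) Suppose that $\theta_0$ is not rigid, that its propensities are constant, and that no $(d-1)$-dimensional kink is common to all the $m_a$. Then, for some $a$ and almost every $x$, the functional $\psi_\theta(a,x)$ has lower bound $n^{-1/4}$. So does $\psi_\theta(1)$ in the binary example $m_0(z)=z$, $m_1(z)=|z|$.*

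**Remark 2.** In a non-rigid model, the latent covariance and the outcome noise can be changed so that the first-order effect on the data is concentrated at the kinks. A change of propensity near the kinks cancels that effect. The data then move at second order, while the causal effect moves at first order.

## 4 Conclusion

CI-StoNet needs a proxy to identify causal effects. With a full-rank encoder and uniform overlap, the effect is identified for every ReLU model and can be estimated at a polynomial rate, with no contraction hypothesis.

The results have limitations. They assume a correctly specified model, Gaussian errors and a fixed proxy dimension. The constant in Theorem 2 depends on $\theta_0$ and is not explicit; Proposition 2 shows that it cannot be uniform over sizes. The estimator is a global near-maximizer of (4), whose penalty counts pieces rather than weights. We do not prove that stochastic gradient MCMC finds it.

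## References

Arora, R., Basu, A., Mianjy, P. and Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A. and Zampetakis, M. (2025). What makes treatment effects identifiable? arXiv:2506.04194.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

D'Amour, A. (2019). On multi-cause approaches to causal inference with unobserved confounding. *AISTATS*.

Fang, Y. and Liang, F. (2026). Stochastic neural networks for causal inference with missing confounders. *ICLR*; arXiv:2603.01230.

Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Jung, Y. (2026). Proximal balancing for causal effect estimation under unmeasured confounding. arXiv:2609.40051.

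Kivva, B., Rajendran, G., Ravikumar, P. and Aragam, B. (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Louizos, C., Shalit, U., Mooij, J., Sontag, D., Zemel, R. and Welling, M. (2017). Causal effect inference with deep latent-variable models. *NeurIPS*.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43.

Rissanen, S. and Marttinen, P. (2021). A critical look at the consistency of causal estimation with deep latent variable models. *NeurIPS*.

Rosenbaum, P. and Rubin, D. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

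Schennach, S. (2013). Regressions with Berkson errors in covariates: a nonparametric approach. *Ann. Statist.* 41.

Usevich, K. and Markovsky, I. (2016). Adjusted least squares fitting of algebraic hypersurfaces. *Linear Algebra Appl.*; arXiv:1412.2291.

Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis. *IEEE TPAMI* 27.

Vollmer, S., Pfister, N. and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

Wu, P. and Fukumizu, K. (2021). Intact-VAE: estimating treatment effects under unobserved confounding. arXiv:2101.06662.

Xu, L. and Gretton, A. (2025). Kernel single proxy control for deterministic confounding. arXiv:2308.04585.

# Appendix

Throughout, $\gamma_S$ is the density of $N(0,S)$.

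## A1 Supplementary Examples

**Proof of Proposition 1.** Let $\sigma_z^2$ and $\sigma_y^2$ be the error variances in (2). Add the coordinate $Z'=t\,1\{A=a\}+e'$, where $e'\sim N(0,\sigma_z^2)$ is independent of the rest. Fix $0<\kappa<\sigma_y/\sigma_z$. Replace the outcome function at level $a'$ by

$$\mu_2(z,a')+\kappa\big(z'-t\,1\{a'=a\}\big),$$

and replace $\sigma_y^2$ by $\sigma_y^2-\kappa^2\sigma_z^2$. The law of $(A,Y)$ is unchanged, and the propensities are positive by Bayes' rule. The mean $E[Y(a)]$ changes by $-\kappa tP(A\ne a)$, and $t$ is arbitrary. ∎

**Proof of Proposition 2.** Take $A\in\{0,1\}$, $m_0=0$, $\sigma=1$, and $X$ uniform on the cube. Two models then have the same observed law if $E[A\varphi(m_1(Z))\mid X]$ agrees for all bounded $\varphi$.

For (a), take $d=1$ and $\mu=0$. Compare $m_1(z)=z$, $\pi_1=1/2$ with

$$m_1(z)=g(z)=z+\delta(1-|z|)_+,\qquad \pi_1(z)=\frac{g'(z)\gamma_1(g(z))}{2\gamma_1(z)}.$$

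For small $\delta>0$ overlap holds. A change of variables shows that the observed laws agree, while $Eg(Z)>EZ$.

For (b), put $\mathcal L=\{0\}$ and $h(t)=t$. For (c), put $\mathcal L=2\mathbb Z$ and $h(t)=\operatorname{dist}(t,2\mathbb Z)$. In both cases let $d=p=2$, let $u=u^0+\delta X$, and set

$$\pi_1(z)=\tfrac12\sum_{k\in\mathcal L}\gamma_1(z_1-z_2-k).$$

This lies in $(0,1)$, and in case (c) it is bounded away from $0$ and $1$. Compare the models

$$Z\mid X\sim N(u,\operatorname{diag}(2,1)),\ \ m_1=h(z_1),\qquad\text{and}\qquad Z\mid X\sim N(u,\operatorname{diag}(1,2)),\ \ m_1=h(z_2).$$

Both have the form (3) after rescaling $Z$. Since $h$ is $\mathcal L$-periodic, both give

$$E[A\varphi(m_1(Z))\mid X]=\tfrac12\sum_{k\in\mathcal L}\int\varphi(h(t))\,\gamma_2(t-u_1)\,\gamma_2(t-u_2-k)\,dt.$$

Their values of $\psi(1)$ are $E(h*\gamma_2)(u_1)$ and $E(h*\gamma_2)(u_2)$. These differ for suitable $u^0$ and small $\delta>0$, because $h*\gamma_2$ is not constant.

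Finally, in case (c) set $h=0$ outside $[-2R,2R]$, where $R=\lceil C'\sqrt{\log n}\rceil$ and $C'$ is large. Both models now have size $O(\sqrt{\log n})$ and lie in $\Theta$ for a fixed $B$. Each observed law changes by $o(1/n)$ in total variation, and each effect changes by $o(1)$. The two sample laws therefore merge while the effects stay apart. ∎

## A2 Theoretical Proofs

### A2.1 Preliminaries

We use three published results. Below, $WF_A$ is the analytic wave front set.

- **(MM)** (Ovchinnikov, 2002.) A continuous function on a closed convex domain that equals one of the affine functions $l_1,\dots,l_J$ at each point has the form $\max_{I\in\mathcal I}\min_{j\in I}l_j$, for some family $\mathcal I$ of index sets.
- **(H1)** (Hörmander, 1990, Lemma 8.4.17.) If $u$ is a tempered distribution and $(w,\zeta)\in WF_A(u)$, then $\zeta$ lies in the limit cone at infinity of $\operatorname{supp}\hat u$.
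- **(H2)** (Hörmander, 1990, Theorem 8.5.6.) Let $u$ be a distribution on an open set and let $\zeta\ne0$. If $\zeta\cdot w$ attains its maximum over $\operatorname{supp}u$ at $w_0$, then $(w_0,\pm\zeta)\in WF_A(u)$.

Note that a max–min expression changes by at most the largest change in its arguments.

Write $w=(z,y)$. "Block diagonal" refers to this splitting. For a symmetric matrix $Q$, put $Q(\xi,\xi')=\xi^\top Q\xi'$ and $Q(\xi)=Q(\xi,\xi)$, and let $Q(\partial)$ be the associated second-order operator.

Let $m$ be a scalar ReLU network with pieces $l_1,\dots,l_J$ and slopes $\beta_j$. Write $j\sim k$ for adjacency, and set

$$\ell_j(z,y)=y-l_j(z),\qquad \zeta_j=(-\beta_j,1),\qquad H_j=\{\ell_j=0\}.$$

The hyperplanes $\{l_j=l_k\}$ divide the domain into *cells*, separated by *facets*. Let $R_j$ be the union of the closed cells on which $m=l_j$. Define the measure $\delta_m$ by $\int\varphi\,d\delta_m=\int\varphi(z,m(z))\,dz$. A *weighted graph* is a measure $\nu=\pi(z)\delta_m$, with $\pi$ measurable and bounded between two positive constants.

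In this notation, rigidity says that every block diagonal $Q$ with $Q(\zeta_j)=0$ for all pieces of all the $m_a$ has $Q(\zeta_j,\zeta_k)=0$ whenever $j\sim k$.

**Gaussian identities.** For tempered $u$, the function $u*\gamma_S$ is real analytic, and it vanishes identically only if $u=0$. If $\ell$ is affine with gradient $\zeta$, then $S\nabla\gamma_S(w)=-w\gamma_S(w)$ gives

$$(\ell u)*\gamma_S=(\ell+S\zeta\cdot\nabla)(u*\gamma_S). \tag{A1}$$

For a fixed symmetric $Q$, the operators $\ell+Q\zeta\cdot\nabla$ commute with one another.

For $Q=\operatorname{diag}(T,c)$ and Schwartz $\varphi$,

$$\int Q(\partial)\varphi\,d\delta_m=\sum_jQ(\zeta_j)\int_{R_j}\partial_y^2\varphi(z,m(z))\,dz+\int\partial_y\varphi(z,m(z))\,d\tau(z), \tag{A2}$$

where $\tau=\operatorname{tr}(T\nabla^2m)$. To see this, differentiate $\chi(y-m(z))$ twice and let the smooth function $\chi$ tend to a point mass. The measure $\tau$ lives on the facets. On a facet with unit normal $\omega$, across which the slope jumps by $\kappa\omega$, its density is $\kappa\,\omega^\top T\omega$. Between distinct pieces $j$ and $k$ this equals $\pm Q(\zeta_j-\zeta_k)/|\zeta_j-\zeta_k|$.

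The heat equation $\partial_t\gamma_{S+tQ}=\frac12Q(\partial)\gamma_{S+tQ}$ gives

$$m*\gamma_{\Sigma+T}-m*\gamma_\Sigma=\tfrac12\int_0^1\tau*\gamma_{\Sigma+tT}\,dt. \tag{A3}$$

**Reduction to weighted graphs.** Suppose $\mu$ equals $\mu_i(x)=Wx+c$ on a region, with $W$ of rank $d$. Let $\Pi$ be the orthogonal projection onto $\ker W$, and put

$$\Sigma=(W^\top W+\Pi)^{-1},\qquad S=\operatorname{diag}(\Sigma,\sigma^2).$$

Then $W\Sigma W^\top=I_d$. Define $m=m_a\circ\mu_i$ and $\pi=\pi_a\circ\mu_i$ on all of $\mathbb R^p$. For $x$ in the region,

$$f_\theta(a,y\mid x)=\big((\pi\delta_m)*\gamma_S\big)(x,y),\qquad f_{Y(a)\mid X}(y\mid x)=(\delta_m*\gamma_S)(x,y). \tag{A4}$$

The matrix $\Sigma$ depends continuously on $W$. Composition with $\mu_i$ preserves pieces and adjacency. It also preserves rigidity and non-rigidity, since $T\mapsto WTW^\top$ maps onto the symmetric $d\times d$ matrices.

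**Lemma A1 (Polyhedra at infinity).** *Let $R$ be a nonempty finite union of closed convex polyhedra, and let finitely many linear forms be given. There are a subspace $F$, a ball $O$ open in $F$, and a compact set $E\subset F^\perp$ such that:*

*(a) each given form either vanishes on $F$ or is bounded away from zero on $O$;*

*(b) for every compact $K\subset F^\perp$, all large $t$ and all $(r,b)\in O\times K$, we have $tr+b\in R$ if and only if $b\in E$;*

*(c) $F$ is spanned by the recession cone of one of the polyhedra, and $F+E$ contains that polyhedron.*

*Proof.* Choose a polyhedron whose recession cone has the largest dimension, and let $F$ be the span of that cone. Add the forms defining the polyhedra to the given list. Choose $O$ in the relative interior of the cone so that (a) holds. If $F=\{0\}$, take $O=\{0\}$.

Consider one polyhedron $\{\xi_i\cdot w\le c_i\ \forall i\}$. If some $\xi_i$ is positive on $O$, the polyhedron misses $tO+K$ for large $t$. Otherwise it agrees on $tO+K$, for large $t$, with $F+E'$, where

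$$E'=\{b\in F^\perp:\ \xi_i\cdot b\le c_i\text{ whenever }\xi_i\perp F\}.$$

Suppose $E'$ is nonempty and has a recession direction $b\ne0$. Then the recession cone of this polyhedron contains $O$, and also $r+\varepsilon b$ for $r\in O$ and small $\varepsilon>0$. This contradicts maximality, so $E'$ is compact. Let $E$ be the union of these sets $E'$. ∎

### A2.2 Proof of Theorem 1

**Proposition A1 (Uniqueness).** *Let $\nu=\pi\delta_m$ and $\nu'=\pi'\delta_{m'}$ be weighted graphs in $\mathbb R^{p+1}$, and let $S,S'$ be positive definite and block diagonal. If $\nu*\gamma_S=\nu'*\gamma_{S'}$, then $m=m'$ and $\delta_m*\gamma_S=\delta_m*\gamma_{S'}$.*

*Proof.* Put $Q=S'-S$, and use primes for the objects attached to $m'$. Fix a piece $j$ of $m$ and set

$$u=g\nu,\qquad g=\prod_{i\ne j}\ell_i^2.$$

This is a positive measure whose support is the graph of $l_j$ over $R_j$. By (A1), $u*\gamma_S=u'*\gamma_{S'}$, where

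$$u'=\prod_{i\ne j}(\ell_i-Q\zeta_i\cdot\nabla)^2\nu'.$$

Since $\prod_k\ell_k'$ annihilates $\nu'$, its $N$th power annihilates $u'$ for $N=2J$. Applying (A1) again gives

$$\prod_k(\ell'_k+v_k\cdot\nabla)^Nu=0,\qquad v_k=Q\zeta_k'. \tag{A5}$$

**Step 1 ($l_j$ is a piece of $m'$, and $Q(\zeta_j)=0$).** Apply Lemma A1 to $\operatorname{supp}u$ and the forms $\zeta_i,\zeta'_k$. By (c), $F$ is parallel to $H_j$, and $E$ has positive Lebesgue measure in the affine space $H_j\cap F^\perp$. If that space is a point, we use counting measure.

Let $e$ be twice the number of indices $i\ne j$ with $\zeta_i\not\perp F$. Consider $u_t(r,b)=t^{-e}u(tr+b)$ on $O\times F^\perp$. On bounded sets and for large $t$, its density on $O\times(H_j\cap F^\perp)$ lies between two fixed positive multiples of $t^{-e}g(tr+b)1_E(b)$. This function converges uniformly to

$$\prod_{i\ne j,\ \zeta_i\not\perp F}(\zeta_i\cdot r)^2\prod_{i\ne j,\ \zeta_i\perp F}\ell_i(b)^2\ 1_E(b).$$

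The limit is positive almost everywhere on $O\times E$, because no $\ell_i$ with $i\ne j$ vanishes on all of $H_j$. A subsequence of $u_t$ therefore converges to a nonzero measure $\bar u$. It is supported in $O\times E$ and absolutely continuous on $O\times(H_j\cap F^\perp)$.

In the coordinates $(r,b)$, the $k$th operator in (A5) is

$$t\,\zeta'_k\cdot r+\ell'_k(b)+t^{-1}v_k^F\cdot\nabla_r+v_k^\perp\cdot\nabla_b,$$

where $v_k^F$ and $v_k^\perp$ are the components of $v_k$ in $F$ and $F^\perp$. Divide it by $t$ if $\zeta_k'\not\perp F$, and let $t\to\infty$. The limiting operators commute, and the product of their $N$th powers annihilates $\bar u$. They are of three kinds.

- If $\zeta'_k\not\perp F$, the limit is multiplication by $\zeta_k'\cdot r$, which has no zero on $O$.
- If $\zeta_k'\perp F$ and $v_k^\perp\ne0$, the limit is $\exp(-q)\,(v_k^\perp\cdot\nabla_b)\exp(q)$ for a polynomial $q(b)$ of degree at most two. It is injective on distributions supported in $O\times E$, since $E$ is compact.
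- If $\zeta_k'\perp F$ and $v_k\in F$, the limit is multiplication by $\ell_k'(b)$.

Factors of the first two kinds can be cancelled. Hence some $\ell'_k$ of the third kind vanishes on a set of positive measure in $H_j\cap F^\perp$, and so on all of $H_j$. Thus $\ell'_k=\ell_j$ and $Q(\zeta_j)=\zeta_k'\cdot v_k=0$.

**Step 2 ($Q(\zeta_j,\zeta_k)=0$ for $k\sim j$).** As distributions, $\hat u=\exp(-Q(\xi)/2)\,\widehat{u'}$. Suppose $Q(\zeta)>0$. Take a smooth cutoff $\chi$, homogeneous of degree zero at infinity, that equals $1$ far out in a conic neighbourhood of $\zeta$ and is supported where $Q(\xi)\ge c|\xi|^2$, with $c>0$. Then $\chi\hat u$ is a Gaussian times a tempered distribution, so its inverse transform is analytic. Applying (H1) to the remainder shows that $(w,\zeta)\notin WF_A(u)$ for every $w$.

Now let $w_0$ be a point of the graph over the relative interior of a facet between pieces $j$ and $k$. Near $w_0$, on $\operatorname{supp}u$, the function $\ell_j$ vanishes and $\ell_k$ has one sign. By (H2), $(w_0,\zeta)\in WF_A(u)$ for every nonzero $\zeta=c_1\zeta_j+c_2\zeta_k$. By Step 1, therefore,

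$$2c_1c_2\,Q(\zeta_j,\zeta_k)=Q(\zeta)\le0\quad\text{for all }c_1,c_2,$$

which proves the claim.

Steps 1 and 2 apply to every piece, and also with the two graphs exchanged. So $m$ and $m'$ have the same pieces, and (A2) gives

$$Q(\partial)\delta_m=Q(\partial)\delta_{m'}=0. \tag{A6}$$

**Step 3 ($m=m'$).** Suppose not. The closure of $\{m\ne m'\}$ is a union of cells. Apply Lemma A1 to it and to the forms $\beta_j-\beta_k$, obtaining new $F,O,E$ in $\mathbb R^p$.

For a ball $K\subset F^\perp$ and large $t_K$, pieces with different slopes along $F$ never agree on the connected set $\bigcup_{t\ge t_K}(tO+K)$. By continuity, there are therefore $\beta,\beta'\in F$ and continuous functions $\bar m,\bar m'$ on $F^\perp$ such that, on each such set,

$$m(tr+b)=t\beta\cdot r+\bar m(b),\qquad m'(tr+b)=t\beta'\cdot r+\bar m'(b).$$

Define the surjective linear map $P(z,y)=(z^\perp,\,y-\beta\cdot z^F)$, and put $\bar S=PSP^\top$ and $\bar S'=PS'P^\top$. Let $\chi$ be a smooth probability density with compact support in $O$, and put $\chi_t(w)=t^{-\dim F}\chi(z^F/t)$. For $\varphi\in C_c(F^\perp\times\mathbb R)$,

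$$\int\chi_t\,(\varphi\circ P)\,(\nu*\gamma_S)\,dw=\int\chi_t\,\big((\varphi*\gamma_{\bar S})\circ P\big)\,d\nu+O(1/t).$$

The error bound holds because translating $\chi_t$ by $h$ changes it by $O(|h|/t)$ in $L^1(F)$.

Along a subsequence, $\int\chi(r)\pi(tr+b)\,dr$ converges weak-$*$ to a function $\bar\pi(b)$ with the same bounds as $\pi$. Since $\sup_y|\varphi*\gamma_{\bar S}(b,y)|$ is integrable in $b$, the right side tends to $\int(\varphi*\gamma_{\bar S})\,\bar\pi\,d\delta_{\bar m}$.

The same calculation for $\nu'$ gives the limit zero if $\beta'\ne\beta$. This is impossible for nonzero $\varphi\ge0$. Hence $\beta'=\beta$, and

$$(\bar\pi\delta_{\bar m})*\gamma_{\bar S}=(\bar\pi'\delta_{\bar m'})*\gamma_{\bar S'}. \tag{A7}$$

By parts (b) and (c) of the lemma, $\delta_{\bar m}-\delta_{\bar m'}$ is compactly supported and nonzero. Over $tO+K$, the measures $\delta_m$ and $\delta_{m'}$ are the pullbacks of $\delta_{\bar m}$ and $\delta_{\bar m'}$ by $P$. Thus (A6) shows that $(\bar S'-\bar S)(\partial)$ annihilates $\delta_{\bar m}-\delta_{\bar m'}$. A nonzero operator with constant coefficients is injective on compactly supported distributions, so $\bar S=\bar S'$. Then (A7) gives $\bar m=\bar m'$, a contradiction.

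Finally, (A6) and the heat equation show that $\delta_m*\gamma_{S+tQ}$ does not depend on $t\in[0,1]$. ∎

**Proof of Theorem 1.** Up to a null set, $\mathbb R^p$ is a finite union of open polyhedra on which both encoders are affine. Take one of positive probability. For almost every $a$, the two observed densities in (A4) agree on a set of $(x,y)$ of positive Lebesgue measure. By analyticity, the two convolutions agree on all of $\mathbb R^{p+1}$. Proposition A1 and the second formula in (A4) finish the proof. ∎

### A2.3 Stability of Weighted Graphs

We measure affine functions by a norm on their coefficients.

**Proposition A2.** *Let $\nu_a=\pi_a\delta_{m_a}$ be finitely many weighted graphs in $\mathbb R^{p+1}$. Let $S_t\to S$ be positive definite and block diagonal, and for each piece $l_j$ of each $m_a$ let $l_{t,j}\to l_j$ be affine. Let $\nu_{t,a}$ be weighted graphs whose pieces are the corresponding $l_{t,j}$. Suppose that, for a ball $D$ and positive numbers $\varepsilon_t\to0$,*

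$$\max_a\|\nu_{t,a}*\gamma_{S_t}-\nu_a*\gamma_S\|_{L^1(D\times\mathbb R)}=O(\varepsilon_t).$$

*Then, with $Q_t=S_t-S$,*

$$\max_j|l_{t,j}-l_j|+\max_{j\sim k}|Q_t(\zeta_j-\zeta_k)|=O(\varepsilon_t^{\alpha}),$$

*where $\alpha=1$ if $(m_a)$ is rigid and $\alpha=1/2$ otherwise.*

*Proof.* We suppress $t$ where possible and put

$$\eta_j=l_j-l_{t,j},\qquad v_j=Q(\zeta_j+\nabla\eta_j),\qquad L_j=\ell_j+\eta_j+v_j\cdot\nabla.$$

The $L_j$ commute, and $L_j$ tends to multiplication by $\ell_j$. Let

$$\Lambda=\max_j|\eta_j|,\qquad \rho=\max_{j\sim k}|Q(\zeta_j,\zeta_k)|.$$

These maxima run over all levels $a$, and an empty maximum is zero. When working with one level we omit $a$, and write $\nu_j=\pi1_{R_j}\delta_m$.

Every distribution below lies in a fixed finite-dimensional space, because it is obtained from the $\nu_j$ by operators of bounded order with polynomial coefficients of bounded degree. Thus "$O(\varepsilon)$ on an open set" has the same meaning in every norm, and can be checked on test functions. We use the following *cancellation rule*: on an open set where $\ell_i$ has no zero, $L_iu=O(\varepsilon)$ implies $u=O(\varepsilon)$. It holds because $L_i$ converges to an injective linear map on a finite-dimensional space.

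**Step 1 (an approximate equation).** By (A1),

$$\Big(\prod_jL_j\,\nu\Big)*\gamma_S=\prod_j\big(\ell_j+\eta_j+S_t(\zeta_j+\nabla\eta_j)\cdot\nabla\big)\big(\nu*\gamma_S-\nu_t*\gamma_{S_t}\big),$$

since the operator on the right annihilates $\nu_t*\gamma_{S_t}$. The right side is $O(\varepsilon)$ against each test function on $D\times\mathbb R$. Convolution with $\gamma_S$ followed by restriction to $D\times\mathbb R$ is injective. Hence

$$\prod_jL_j\,\nu=O(\varepsilon)\quad\text{on }\mathbb R^{p+1}. \tag{A8}$$

On $U_j=\{\ell_i\ne0\text{ for all }i\ne j\}$ we have $\nu=\nu_j$, so cancellation gives $(\eta_j+v_j\cdot\nabla)\nu_j=O(\varepsilon)$ there. Therefore $(\eta_j,v_j)$ is within $O(\varepsilon)$ of an element $(\tilde\eta_j,\tilde v_j)$ of the fixed linear space

$$\mathcal K_j=\{(\eta,v):\ \eta\text{ is affine in }z,\ v\in\mathbb R^{p+1},\ (\eta+v\cdot\nabla)\nu_j=0\text{ on }U_j\}.$$

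**Step 2 (the space $\mathcal K_j$).** Let $(\eta,v)\in\mathcal K_j$. Multiplying its equation by $\ell_j$ gives

$$v\cdot\zeta_j=0. \tag{A9}$$

So $v=(v_z,\beta_j\cdot v_z)$ and $v\cdot\zeta_k=(\beta_j-\beta_k)\cdot v_z$. The equation becomes $(\eta+v_z\cdot\nabla)\pi=0$ on each open cell of $R_j$.

We claim that $\eta=0$ if $v\cdot\zeta_k=0$ for all $k\sim j$. This is immediate if $v_z=0$. Otherwise choose a polynomial $q$ with $v_z\cdot\nabla q=\eta$. Within each cell of $R_j$, the function $\pi\exp(q)$ is constant along almost every line parallel to $v_z$. All boundary facets of $R_j$ are parallel to $v_z$, so almost every such line that meets $R_j$ lies in $R_j$ and ends in a ray inside one cell. Since $\pi$ is bounded above and below, $q$ is bounded on this ray, and hence constant. Thus $\eta$ vanishes on a set of positive measure, which proves the claim.

By linear algebra, the claim yields

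$$|\eta|\le C\max_{k\sim j}|v\cdot\zeta_k|\qquad\text{on }\mathcal K_j. \tag{A10}$$

**Step 3 (the rigid case).** Since $Q\to0$, we have $v_j\cdot\zeta_k=Q(\zeta_j,\zeta_k)+o(\Lambda)$. Applying (A10) to $(\tilde\eta_j,\tilde v_j)$ gives $\Lambda\le C\rho+o(\Lambda)+O(\varepsilon)$. Together with (A9), this shows

$$\Lambda=O(\rho+\varepsilon),\qquad v_j\cdot\zeta_k=Q(\zeta_j,\zeta_k)+O(\varepsilon)+o(\rho),\qquad Q(\zeta_j)=O(\varepsilon)+o(\rho). \tag{A11}$$

It remains to prove $\rho=O(\varepsilon^\alpha)$. In the rigid case, each linear functional $Q\mapsto Q(\zeta_j,\zeta_k)$ with $j\sim k$ is a linear combination of the functionals $Q\mapsto Q(\zeta_i)$. Hence $\rho=O(\varepsilon)+o(\rho)$, as required.

**Step 4 (the general case).** Fix $j\sim k$. We show that

$$Q(\zeta_j,\zeta_k)^2=O(\varepsilon)+o(\rho^2). \tag{A12}$$

First suppose that a third hyperplane $H_i$ of the same network contains $H_j\cap H_k$. Then $\zeta_i=c\zeta_j+(1-c)\zeta_k$ with $c\ne0,1$. Expanding $Q(\zeta_i)$ and using (A11) proves (A12).

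Otherwise, choose a point $w_0$ of the graph, over the relative interior of a facet between $j$ and $k$, at which no other $\ell_i$ vanishes. On a small fixed neighbourhood $U$ of $w_0$, cancellation in (A8) gives

$$L_kr_j+L_jr_k=O(\varepsilon),\qquad r_i=(\tilde\eta_i+\tilde v_i\cdot\nabla)\nu_i. \tag{A13}$$

To compute $r_j$ on $U$, integrate by parts along lines parallel to $\tilde v_j$. The equation of Step 2 leaves only the boundary term at the facet. If the lines cross the facet, $\pi$ has one-sided limits along almost all of them, with the same bounds as $\pi$. If they do not, there is no boundary term. So on $U$, $r_j$ equals $\pm\tilde v_j\cdot\zeta_k$ times a measure on $H_j\cap H_k$ whose density lies between two positive constants independent of $t$. The same holds for $r_k$, with $j$ and $k$ exchanged.

In particular, $\ell_jr_j=\ell_jr_k=0$ on $U$. Multiplying (A13) by $\ell_j$ therefore gives

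$$(v_k\cdot\zeta_j)\,r_j+(v_j\cdot\zeta_j)\,r_k=O(\varepsilon).$$

The second term is $O(\varepsilon)$ by (A9). Testing against a fixed nonnegative bump at $w_0$ gives $(v_k\cdot\zeta_j)(\tilde v_j\cdot\zeta_k)=O(\varepsilon)$. Now (A11) yields (A12). Maximizing over $j\sim k$ gives $\rho^2=O(\varepsilon)$. ∎

### A2.4 Proof of Theorem 2

**Step 1 (compactness).** Take a sequence $\theta_t\in\Theta$ of bounded size. Along a subsequence:

- $d$ and the numbers of pieces are constant, and $\sigma_t$ converges;
- $\mu_t$ and $m_{t,a}$ converge locally uniformly, and $\pi_{t,a}$ converges weak-$*$;
- all slopes converge, and each intercept either converges or tends to infinity in absolute value.

The limit $\theta_\infty$ lies in $\Theta$, and its pieces are among the finite limits of pieces. The densities converge pointwise, hence in $L^1$. Also $\|\psi_{\theta_t}-\psi_{\theta_\infty}\|_\infty\to0$.

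**Step 2 (proof of (i)).** Suppose (i) fails. Then there are $\theta_t$ of size at most $s_0$ with

$$\|\psi_{\theta_t}-\psi_{\theta_0}\|_\infty/\varepsilon_t^\alpha\to\infty,\qquad \varepsilon_t=\|f_{\theta_t}-f_{\theta_0}\|_1.$$

Here $\varepsilon_t>0$ by Theorem 1, and $\varepsilon_t\to0$ because $\psi$ is bounded on $\Theta$.

Pass to a limit $\theta_\infty=(d,\mu,\pi,m,\sigma)$ as in Step 1. It has the observed law of $\theta_0$, and hence the same $\psi$. By Proposition A1 on a common linear region, it is rigid exactly when $\theta_0$ is. Minimality gives $s(\theta_\infty)\ge s_0$, so no piece is lost or merged in the limit. We can therefore match the pieces bijectively: $\mu_{t,i}\to\mu_i$ and $l_{t,j}\to l_j$.

Pass to a further subsequence on which the formulas (MM) do not depend on $t$, both for $m_{t,a}$ in terms of the $l_{t,j}$ and for $l_{t,j}\circ\mu_t$ in terms of the $l_{t,j}\circ\mu_{t,i}$. The same formulas then hold in the limit.

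For each $i$, choose a closed ball in the cube on which $\mu=\mu_i$ and no other piece agrees with $\mu_i$ at any point. For large $t$, $\mu_t=\mu_{t,i}$ on this ball. The density of $X$ is bounded below, so Proposition A2 applies to the representations (A4). It gives

$$|l_{t,j}\circ\mu_{t,i}-l_j\circ\mu_i|=O(\varepsilon_t^\alpha)\quad\text{for all }i,j. \tag{A14}$$

It also shows that the facet densities of the measure $\tau$ associated with $Q_t$ are $O(\varepsilon_t^\alpha)$.

Put $\Psi_t=m_{t,a}*\gamma_I$ and $\Psi=m_a*\gamma_I$. Then $\Psi_t\circ\mu_{t,i}=(m_{t,a}\circ\mu_{t,i})*\gamma_{\Sigma_t}$, and likewise in the limit. Using (A14) and (MM) to change the network, and (A3) to change the covariance, we obtain

$$\sup_{x\in[0,1]^p}|\Psi_t(\mu_{t,i}(x))-\Psi(\mu_i(x))|=O(\varepsilon_t^\alpha). \tag{A15}$$

We must still allow for $\mu_t$ and $\mu$ using different pieces at the same point. By (A14) and (MM), $l_{t,j}\circ\mu_t-l_j\circ\mu=O(\varepsilon_t^\alpha)$ uniformly on the cube. So if $\mu(x)=\mu_i(x)$, then (MM) and (A14) give

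$$|\Psi_t(\mu_t(x))-\Psi_t(\mu_{t,i}(x))|\le\max_j|l_{t,j}(\mu_t(x))-l_{t,j}(\mu_{t,i}(x))|=O(\varepsilon_t^\alpha).$$

With (A15), this yields $\|\psi_{\theta_t}-\psi_{\theta_\infty}\|_\infty=O(\varepsilon_t^\alpha)$, a contradiction.

**Step 3 (entropy).** We claim that for large $n$ and every $s$ there is a finite set $\mathcal U_s$ of functions, with

$$\log|\mathcal U_s|\le Cs^{2p+1}(\log n)^{p+5/2},$$

such that each $\theta$ of size $s$ has some $\bar f\in\mathcal U_s$ with $f_\theta\le\bar f$ and $\|\bar f-f_\theta\|_1\le1/n$.

Write $f_\theta(a,y\mid x)=G_a(\mu(x),y)$, where

$$G_a(u,y)=\int\pi_a(z)\,\gamma_I(z-u)\,\gamma_{\sigma^2}(y-m_a(z))\,dz.$$

Uniformly over $\Theta$, the values $\mu(x)$ are bounded, and $G_a(u,y)\le C\exp(-y^2/C)$ for bounded $u$. Moreover, $G_a$ is entire and is bounded by $C$ when all imaginary parts are at most $1$ in absolute value.

Cover the relevant range of $u$ and the interval $|y|\le C\sqrt{\log n}$ by $O(\sqrt{\log n})$ unit cubes. On each cube, Cauchy's estimates give a Taylor approximation of accuracy $n^{-2}$ with $O((\log n)^{p+1})$ coefficients, each specified by $O(\log n)$ bits.

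The pieces of one coordinate of $\mu$ determine at most $s^{2p}$ cells, and (MM) needs only one minimum for each cell. The coefficients of the pieces are bounded. Thus $O(s^{2p+1}+s\log n)$ bits specify $\mu$ to accuracy $n^{-2}$.

Compose the two approximations, add $Cn^{-2}$, and use the Gaussian envelope for larger $|y|$. Keep only the functions that arise from some $\theta$. This proves the claim.

**Step 4 (proof of (ii) and (iii)).** Let $\theta$ be the true parameter, and put $H^2=\|\bar f^{1/2}-f_\theta^{1/2}\|_2^2$. Since $\bar f$ has mass at most $1+1/n$,

$$E_\theta\prod_{i=1}^n(\bar f/f_\theta)^{1/2}(A_i,Y_i\mid X_i)\le\exp\big(\tfrac12-\tfrac n2H^2\big).$$

Apply Markov's inequality with failure probability $\exp(-s)/(n|\mathcal U_s|)$, and take a union bound over $\bar f$ and $s$. If $\bar f$ is assigned to $\theta'$, then $\|f_{\theta'}-f_\theta\|_1^2\le8H^2+8/n$. Hence, with probability at least $1-1/n$, every $\theta'\in\Theta$ satisfies

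$$\sum_i\log\frac{f_{\theta'}}{f_\theta}(A_i,Y_i\mid X_i)\le-\frac n8\|f_{\theta'}-f_\theta\|_1^2+Cs(\theta')^{2p+1}(\log n)^{p+5/2}.$$

By the definition (4) of $\hat\theta$,

$$\frac n8\|f_{\hat\theta}-f_\theta\|_1^2+(1-o(1))\lambda_n\,s(\hat\theta)^{2p+1}\le\lambda_n\,s(\theta)^{2p+1}+1.$$

So for large $n$, uniformly over $\theta$ of bounded size,

$$s(\hat\theta)\le s(\theta),\qquad \|f_{\hat\theta}-f_\theta\|_1\le C\sqrt{\lambda_n/n}.$$

For $\theta\in\mathcal N_n$, applying (i) to both $\hat\theta$ and $\theta$ gives the bound in (ii).

Given the data, the average (5) has mean $n^{-1}\sum_i\psi_{\hat\theta}(a,X_i)$ and variance at most $pB^2/(n\mathcal M)$. Therefore

$$|\hat\psi(a)-\psi_\theta(a)|\le\|\psi_{\hat\theta}-\psi_\theta\|_\infty+O_P(n^{-1/2}),$$

uniformly over $\Theta$. This completes (ii). By Step 1 and Theorem 1, $\psi_\theta$ is a uniformly continuous function of $f_\theta$ on $\{s(\theta)\le s\}$, which gives (iii). ∎

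### A2.5 Proof of Theorem 3

It suffices to find $\theta\in\Theta$ of size $s_0$ with $\chi^2(f_\theta,f_{\theta_0})\le1/(2n)$ whose functional differs from that of $\theta_0$ by the stated order. Such a $\theta$ lies in $\mathcal N_n$, and the two sample laws are within $1/2$ in total variation. Le Cam's two-point argument then applies.

For (i), add a small multiple of $n^{-1/2}$ to $m_a$.

For (ii), non-rigidity gives $Q=\operatorname{diag}(T,c)$ such that $Q(\zeta_j)=0$ for all pieces and $\tau_a=\operatorname{tr}(T\nabla^2m_a)\ne0$ for some $a$. For small $q>0$, keep $\mu$ and the $m_a$. Change the latent covariance to $I+qT$, the outcome variance to $\sigma^2+qc$, and the propensities to $\pi_a+qg_a$, where the $g_a$ are constructed next. Put $S=\operatorname{diag}(I,\sigma^2)$.

**Step 1 (the propensities).** Use the common arrangement in $\mathbb R^d$ of all the $m_a$. Let $\Gamma$ be a facet, with unit normal $\omega$ pointing from the cell $C^-$ to the cell $C^+$. Let the slope of $m_a$ jump by $\kappa_a\omega$ across $\Gamma$. Put $h=C_1\sqrt q$.

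Each cell is the sum of a full-dimensional polytope and a cone. So for every $z_0\in\Gamma$, each of $C^\pm$ contains a ball of radius $c_1h$ that lies within distance $h$ of $z_0$. The constant $c_1$ is uniform, and the balls can be chosen measurably in $z_0$.

Let $K^\pm_{z_0}$ be supported on this ball and equal there to the quadratic polynomial that represents, in $L^2$, the functional $\chi\mapsto\partial_\omega\chi(z_0)$ on quadratic polynomials. Scaling and Taylor's formula give, for smooth $\chi$,

$$|K^\pm_{z_0}|\le Ch^{-d-1},\qquad \Big|\int K_{z_0}^\pm\chi-\partial_\omega\chi(z_0)\Big|\le Ch^2\sup_{|z-z_0|\le h}|D^3\chi(z)|.$$

Set $g_\Gamma=\int_\Gamma(K^+_{z_0}-K^-_{z_0})\,dz_0$, so that $|g_\Gamma|\le Ch^{-2}$. The normal derivative of $\varphi(z,m_a(z))$ jumps by $\kappa_a\partial_y\varphi$ across $\Gamma$. Hence, for Schwartz $\varphi$,

$$\int g_\Gamma\,\varphi\,d\delta_{m_a}=\kappa_a\int_\Gamma\partial_y\varphi(z,m_a(z))\,dz+O(h^2). \tag{A16}$$

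By hypothesis, each facet has a level with $\kappa_a=0$. Choose one such level. Give every other level the weight $c_{a,\Gamma}=-\frac12\pi_a\,\omega^\top T\omega$, and give the chosen level the weight that makes $\sum_ac_{a,\Gamma}=0$. Put $g_a=\sum_\Gamma c_{a,\Gamma}\,g_\Gamma$.

Then $\sum_ag_a=0$ and $|qg_a|\le C/C_1^2$. Fix $C_1$ large. After the linear change of $Z$ that restores the identity covariance, we obtain a model $\theta_q\in\Theta$ of size $s_0$, for all small $q$.

**Step 2 (the observed law).** Let $\varphi(w)=\gamma_{S+qQ}((\mu(x),y)-w)$. By the heat equation and (A2),

$$\pi_a\int\varphi\,d\delta_{m_a}=f_{\theta_0}(a,y\mid x)+\frac{q\pi_a}2\int\partial_y\varphi(z,m_a(z))\,d\tau_a+O(q^2).$$

By (A16), the remaining part of $f_{\theta_q}$, namely $q\int g_a\varphi\,d\delta_{m_a}$, cancels the middle term up to $O(q^2)$.

Each remainder is at most $Cq^2$ times a facet integral of local suprema of derivatives, of order at most three, of Gaussian densities with covariance close to $S$. These integrals are bounded by a multiple of $\delta_{m_a}*\gamma_{3S/2}$. Thus

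$$|f_{\theta_q}-f_{\theta_0}|(a,y\mid x)\le Cq^2\,(\delta_{m_a}*\gamma_{3S/2})(\mu(x),y).$$

Since $\gamma_{3S/2}^2$ is a multiple of $\gamma_S\gamma_{3S}$, the Cauchy–Schwarz inequality gives

$$(\delta_{m_a}*\gamma_{3S/2})^2\le C\,(\delta_{m_a}*\gamma_S)(\delta_{m_a}*\gamma_{3S}).$$

The first factor on the right is $f_{\theta_0}/\pi_a$, and the second integrates to one in $y$. Therefore $\chi^2(f_{\theta_q},f_{\theta_0})\le Cq^4$.

**Step 3 (the effect).** By (A3), uniformly in $x$,

$$\psi_{\theta_q}(a,x)-\psi_{\theta_0}(a,x)=\frac q2(\tau_a*\gamma_I)(\mu(x))+O(q^2).$$

If $\tau_a\ne0$, the analytic function $\tau_a*\gamma_I$ is nonzero almost everywhere. By the rank condition, so is its composition with $\mu$. In the example $m_0(z)=z$, $m_1(z)=|z|$, take $T=1$ and $c=-1$. Then $\tau_1*\gamma_1=2\gamma_1>0$, so $\psi_\theta(1)$ also changes by order $q$. Taking $q$ to be a small multiple of $n^{-1/4}$ completes the proof. ∎
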